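# Testing and variable selection in isotonic density regression with independent or totally positive predictors

Claude

*Autonomous unpublished manuscript*

When a response is stochastically nondecreasing in several exposures, the first questions are whether any exposure has an effect and which ones do. This article studies these questions without smoothness or additivity assumptions, for a response depending on at most $s$ of $p$ candidate predictors. The main tool is a comparison theorem: if the active predictors have a totally positive (MTP$_2$) density, their marginal rank associations with the response are at least those of a corresponding model with independent predictors. For independent predictors, with $\log p$ at most a fixed power of $s$, the sample size needed to detect an average change $\epsilon\le0.05$ in the conditional distribution function is shown to have exact order
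$$\frac{s^2\log(1+p/s^2)}{\epsilon^2\log^2(2s)}.$$
If also $p\ge s^3$, the same order holds when the active predictors have an unknown MTP$_2$ density and the others are arbitrary, and a rank test with no tuning parameter attains it. Under that design condition, order $\log(2p)/\delta^2$ observations suffice to retain every predictor with conditional effect at least $\delta$, whatever the value of $s$. In contrast, exact selection under an unknown MTP$_2$ design, and detection under an unknown nearly uniform design, can require sample sizes superpolynomial in $s$.

Key Words: Conditional distribution; Hypothesis test; Minimax rate; Rank statistic; Stochastic ordering; Total positivity; Variable selection.

## 1. Introduction

In environmental epidemiology, each subject is often measured for many chemicals. It is reasonable to assume that no increase in exposure makes an adverse outcome less likely, but little else is known. Effects may have thresholds, may be confined to one tail of the response distribution, and may appear only when several exposures are high together. Exposures also tend to be positively dependent because they share sources. This article asks how large a study must be to find such effects when stochastic ordering is the only restriction on the conditional distributions.

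For one continuous predictor, Wang and Dunson (manuscript) represented stochastically ordered distributions as mixtures of monotone functions and used the representation for Bayesian estimation and testing. They closed by proposing an extension to multiple candidate predictors and variable selection. It is not clear that such an extension can have useful power. Under Sobolev smoothness alone, Comminges and Dalalyan (2012) showed that selecting $s$ variables needs a sample size exponential in $s$. Marginal screening avoids this cost, but its theory requires conditions that make active predictors marginally visible (Fan and Lv, 2008; Li et al., 2012). For sparse isotonic regression with independent predictors, Gamarnik and Gaudio (2019) gave support recovery bounds in terms of marginal concordance probabilities. Hore et al. (2025) tested conditional independence under stochastic monotonicity in the confounders.

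The closest quantitative results concern product measures. For testing whether a monotone distribution on $\{0,1\}^p$ is uniform, Rubinfeld and Servedio (2009) obtained a lower bound of order $p/\log^2p$ at fixed separation. Adamaszek, Czumaj and Sohler (2010) obtained an upper bound of order $p/\epsilon^2$, also on $[0,1]^p$. O'Donnell and Wimmer (2013) showed that a monotone Boolean function has correlation at least of order $\log p/\sqrt p$ with a constant, a coordinate or the majority function. This matches a construction of Blum, Burch and Langford (1998). The logarithm comes from the influence theorem of Kahn, Kalai and Linial (1988), which Graham and Grimmett (2006) extended to totally positive binary variables by encoding them sequentially with independent ones.

We prove a quantile-by-quantile comparison for that encoding, valid for continuous, discrete and mixed predictors. It makes marginal visibility a consequence of stochastic ordering and total positivity. We then determine the sample size for testing, up to constants and including the logarithms, in the ranges stated in the abstract. To our knowledge, matching bounds were not previously available for this regression model, even with independent predictors.

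Section 2 gives the comparison theorem and its consequences. Section 3 develops global tests and their sample sizes. Section 4 considers variable selection, and Section 5 examines the role of the design. Section 6 contains remarks. Proofs are in the Appendixes.

## 2. Stochastic ordering and marginal association

### 2.1 Model and notation

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $F(y|x)$ be the conditional distribution function, $F$ the marginal one, and $f_y(x)=1-F(y|x)$. For $1\le s\le p$, consider the following conditions on a set $S$ of at most $s$ active predictors.

**(A1)** $F(y|x)$ depends only on $x_S$ and is nonincreasing in each coordinate of $x$.

**(A2)** $X_S$ has an MTP$_2$ density $q$ with respect to a product of $\sigma$-finite measures. That is, $q(x\vee x')q(x\wedge x')\ge q(x)q(x')$ for all $x,x'$.

Condition (A2) covers independent predictors, Gaussian copulas with nonnegative partial correlations, ferromagnetic Ising models, and predictors that are independent given a scalar source variable and have increasing likelihood ratios in it (Karlin and Rinott, 1980). It does not bound the strength of dependence or restrict the inactive predictors. The pair $(X_S,Y)$ need not be MTP$_2$.

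Let $\mathcal T(s,p)$ be the class of laws satisfying (A1) and (A2) for some $S$. Let $\mathcal I(s,p)$ be the subclass in which all $p$ predictors are independent. The letters $c,C$ denote positive absolute constants that may change between occurrences.

With $F_j$ the distribution function of $X_j$ and $\zeta_j$ independent uniform variables, put
$$U_j=F_j(X_j-)+\zeta_j\{F_j(X_j)-F_j(X_j-)\}.\tag{2.1}$$
Then $U_j$ is uniform and $X_j$ is a nondecreasing function of it. Ranking the $U_j$ amounts to ranking the $X_j$ with ties broken at random. The Lebesgue density of $U_S$ is $q$ composed with these nondecreasing functions and multiplied by univariate factors. Hence (A1) and (A2) also hold for $U$.

Let $X'$ be an independent copy of $X$. Let $X^{(j)}$ be obtained from $X$ by redrawing $X_j$ from its conditional law given all other predictors. Define
$$\Delta(y)=E|F(y|X)-F(y|X')|,\qquad \Delta=\sup_y\Delta(y),$$
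$$\Delta^*=E\sup_y|F(y|X)-F(y|X')|,\qquad \Delta_j=\sup_yE|F(y|X)-F(y|X^{(j)})|.$$
Here $\Delta^*$ is the design average of the distance used by Wang and Dunson, and $\Delta_j$ is the conditional effect of predictor $j$. Both $\Delta$ and $\Delta^*$ vanish exactly when $Y$ is independent of $X$.

**Lemma 1.** $(\Delta^*)^2/8\le\Delta\le\Delta^*$.

### 2.2 Theoretical results

Put the elements of $S$ in any order. Let $V_j$ be the conditional distribution function of $U_j$ given the preceding coordinates, evaluated at $U_j$. The $V_j$ are independent and uniform. They cannot be computed when the design is unknown, but the observable ranks do at least as well.

**Theorem 1.** Under (A1) and (A2), $Y$ is stochastically nondecreasing in $V$. For all $j\in S$, $y\in\mathbb R$ and $t\in(0,1)$,
$$\Pr(Y>y,\,U_j>t)\ \ge\ \Pr(Y>y,\,V_j>t)\ \ge\ (1-t)\Pr(Y>y).$$

Lower bounds on marginal association therefore transfer from independent predictors to all MTP$_2$ designs with no loss. The bound we transfer is a form of the Kahn–Kalai–Linial theorem for real-valued functions. Its proof uses the binary expansion device of Bourgain et al. (1992), and its scores correspond to a truncation of the entropy influences of Keller (2011).

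**Lemma 2.** Let $f:[0,1]^d\to[0,1]$ be nondecreasing, let $V,V'$ be independent and uniform on $[0,1]^d$, and let $D=E|f(V)-f(V')|$. For an integer $K\ge1$ put
$$\psi_K(v)=\sum_{k=1}^K\{1(v>1-2^{-k})-1(v\le2^{-k})\},\qquad J_j(f)=E\{f(V)\psi_K(V_j)\}.$$
Then every $J_j(f)\ge0$, and either $\max_jJ_j(f)\ge8^{-K}D$ or $\sum_jJ_j(f)\ge cKD$.

For continuous $Y$, let $\rho_j=12\operatorname{cov}\{F(Y),U_j\}$ be Spearman's correlation. Let
$$\xi(Y;X_B)=6\int\operatorname{var}\{\Pr(Y>y|X_B)\}\,dF(y)$$
be the dependence coefficient of Azadkia and Chatterjee (2021).

**Theorem 2.** Under (A1) and (A2), the following hold.

(a) If $Y$ is continuous and $B\subset S$, then $\xi(Y;X)-\xi(Y;X_B)\le\sum_{j\in S\setminus B}\rho_j$. In particular,
$$\xi(Y;X)\le\sum_{j\in S}\rho_j.$$

(b) For each $j\in S$, $\ \sup_y\operatorname{cov}\{1(Y>y),U_j\}\ge\Delta_j/4$.

(c) If $\Delta>0$, some $j\in S$ has $\ \sup_y\operatorname{cov}\{1(Y>y),\operatorname{logit}U_j\}\ge c\,\Delta\log(2s)/s$.

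For one predictor, (a) is the inequality $\xi\le\rho$ of Ansari and Rockel (2025). In general it bounds the loss from discarding active predictors, including all their interactions, by their marginal correlations.

The logarithmic gain in (c) depends on the choice of score. If $Y$ is the maximum of $s$ independent uniform predictors, then $\Delta=1/2$, but $\operatorname{cov}\{1(Y>y),U_j\}=y^s(1-y)/2\le1/(2s)$.

## 3. Global hypothesis testing

### 3.1 Rank tests

We test $H_0:\Delta=0$ against $H_1:\Delta\ge\epsilon$. Let $R_{ij}$ be the rank of subject $i$ on predictor $j$. Theorem 2(c) suggests the scores
$$a(r)=\sum_{l=1}^{r-1}\frac1l-\sum_{l=1}^{n-r}\frac1l,\tag{3.1}$$
which are the expected logits of uniform order statistics. Let $W_j(k)$ be the sum of $a(R_{ij})$ over the $k$ subjects with the largest responses, with ties broken at random. Define
$$Z_j=n^{-1/2}\max_{0\le k\le n}W_j(k),\qquad z_p=4\{\log(40p)\}^{1/2}.$$
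The *maximum test* rejects when $\max_jZ_j>z_p$. It uses neither $s$, $\epsilon$ nor the design, and takes $O(pn\log n)$ operations.

For independent predictors, weak signals can also be pooled. Write
$$L=\log(1+p/s^2),\qquad N(s,p)=s^2L/\log^2(2s).$$
The *combined test* rejects when the maximum test does, or when
$$(np)^{-1/2}\max_k\sum_{j=1}^pW_j(k)>8\qquad\text{if }p<s^2,\tag{3.2}$$
$$\sum_{j=1}^p(Z_j-4\sqrt L)_+>p\,m_0+50s\qquad\text{if }p\ge s^2.\tag{3.3}$$
Here $m_0$ is the null expectation of one summand, which does not depend on the distribution of the data. The factor $L$ and the use of thresholded sums are familiar from sparse Gaussian means (Baraud, 2002; Collier, Comminges and Tsybakov, 2017).

For fixed $y$, let $T_j(y)=\sum_i1(Y_i>y)a(R_{ij})$. This equals $W_j(k)$ for a value of $k$ common to all $j$.

**Lemma 3.** (a) If the predictors in a set $B$ of size $b$ are mutually independent and jointly independent of $Y$, then for $z>0$,
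$$\Pr\Big\{\max_k\sum_{j\in B}W_j(k)>z\sqrt{nb}\Big\}\le2\exp\{-z\min(z,\sqrt{nb})/16\}.$$

(b) If the predictors in $B$ are mutually independent, then $\operatorname{var}\sum_{j\in B}T_j(y)\le14nb$, whatever their relation to $Y$.

(c) Assume (A1), (A2) and $n\ge C\sqrt s$, and put $\mu_j=ET_j(y)/n$. Then $\mu_j\ge0$ for $j\in S$, and either
$$\max_{j\in S}\mu_j\ge c\,\Delta(y)s^{-1/4}\qquad\text{or}\qquad\sum_{j\in S}\mu_j\ge c\,\Delta(y)\log(2s).\tag{3.4}$$

**Theorem 3.** Let $0<\epsilon\le1$.

(a) Suppose $n\ge Cs^2\log(2p)/\{\epsilon^2\log^2(2s)\}$. The maximum test has size at most $0.05$ under every design, and power at least $0.9$ at every law in $\mathcal T(s,p)$ with $\Delta\ge\epsilon$.

(b) Suppose $n\ge CN(s,p)/\epsilon^2$. On $\mathcal I(s,p)$, the combined test has size at most $0.1$, and power at least $0.9$ whenever $\Delta\ge\epsilon$.

### 3.2 Sharp sample sizes

For a class $\mathcal C$, let $n(\mathcal C,\epsilon)$ be the least sample size at which some test has, throughout $\mathcal C$, size at most $0.1$ and power at least $0.9$ against $\Delta\ge\epsilon$. Define $n^*(\mathcal C,\epsilon)$ in the same way using $\Delta^*$. All tests are allowed, including those based on posterior probabilities.

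**Theorem 4.** Fix $\kappa\ge1$, and suppose $\log p\le s^\kappa$ and $0<\epsilon\le0.05$. There is $c_\kappa>0$ such that
$$n(\mathcal I(s,p),\epsilon)\ge c_\kappa N(s,p)/\epsilon^2.$$
If also $\epsilon\ge s^{-\kappa}$, then $n^*(\mathcal I(s,p),\epsilon)\ge c_\kappa N(s,p)/\epsilon^4$. Both bounds hold even if $X$ is known to be uniform on $[0,1]^p$.

When $p\ge s^3$, we have $L\ge\log(1+p^{1/3})\ge\log(2p)/6$. Lemma 1 and Theorems 3 and 4 therefore give the main result.

**Corollary.** Suppose $\log p\le s^\kappa$ and $0<\epsilon\le0.05$. Let $\mathcal C=\mathcal I(s,p)$, or let $\mathcal C=\mathcal T(s,p)$ with $p\ge s^3$. Up to constants depending only on $\kappa$,
$$n(\mathcal C,\epsilon)\asymp\frac{s^2\log(1+p/s^2)}{\epsilon^2\log^2(2s)}.$$
If also $\epsilon\ge s^{-\kappa}$, then
$$n^*(\mathcal C,\epsilon)\asymp\frac{s^2\log(1+p/s^2)}{\epsilon^4\log^2(2s)}.$$

Within these ranges, no method that models interactions can improve on marginal ranks by more than a constant factor in worst-case sample size. For $p\ge s^3$, unknown and arbitrarily strong MTP$_2$ dependence also costs only a constant factor. If all $p$ predictors are independent and may be active, a fixed effect is detectable with order $p/\log^2p$ subjects, which for large $p$ is fewer than the number of predictors.

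## 4. Variable selection

For selection it is convenient to use the bounded Wilcoxon scores $a(r)=(2r-n-1)/(n-1)$. Compute $Z_j$ with these scores and put $\hat S=\{j:Z_j>z_p\}$.

**Theorem 5.** Assume (A1), and let $n\ge C\log(2p)/\delta^2$ with $0<\delta\le1$. Each of the following conclusions holds with probability at least $0.9$.

(a) Under (A2), $\hat S$ contains every $j$ with $\Delta_j\ge\delta$, and contains no $j$ for which $X_j$ is independent of $Y$. In particular, $\hat S=S$ if $\min_{j\in S}\Delta_j\ge\delta$ and each inactive predictor is independent of $X_S$.

(b) Suppose the design is arbitrary but known, and $\min_{j\in S}\Delta_j\ge\delta$. Then $\hat S=S$, provided the ranks are computed from (2.1) with $F_j$ replaced by the conditional distribution function of $X_j$ given the other predictors.

For $p\ge2$ and $\delta\le1/4$, the order $\log(2p)/\delta^2$ is necessary for exact selection even on $\mathcal I(1,p)$.

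The sample size depends on $s$ only through the effect size $\delta$. Part (b) uses the known design in the manner of Candès et al. (2018).

## 5. The role of the design

One might expect that (A2) could be replaced by the usual assumption of a design density bounded above and below. One might also hope to remove correlated inactive predictors from $\hat S$ at modest cost. Both expectations are false.

**Theorem 6.** Let $p=s\ge2$.

(a) Let $0<\delta\le1/2$. Suppose a test has size at most $0.1$ whenever $X$ is uniform on $[0,1]^s$ and independent of $Y$. Suppose it has power at least $0.9$ whenever $X$ has a density between $1-\delta$ and $1+\delta$ on $[0,1]^s$, and $Y$ is a nondecreasing binary function of $X$ with $\Delta\ge0.4$. Then
$$n\ge c\exp\{c(\delta^2s)^{1/3}\}.$$

(b) There is $c_0>0$ with the following property. Suppose a rule returns $S$ with probability at least $0.9$ whenever (A1) holds, the whole vector $X$ has an MTP$_2$ density, and $\min_{j\in S}\Delta_j\ge c_0/s^2$. Then $n\ge e^{(s-1)/5}$.

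By (a), an unknown one percent perturbation of the design density can hide a noiseless monotone effect from every test of polynomial sample size. In the setting of (b), order $s^4\log(2s)$ observations would suffice if the design were known. Part (b) is a quantitative counterpart, under shape constraints, of the hardness theorem of Shah and Peters (2020).

## 6. Remarks

This article has shown that stochastic ordering makes joint effects marginally visible when the active predictors are MTP$_2$, and has found the resulting sample sizes. Since inactive predictors are unrestricted in Theorem 3(a), unknown directions of effect can be handled by appending $-X_1,\ldots,-X_p$ to the candidates. This requires (A1) and (A2) to hold after the same changes of sign. For (A2) that is automatic when the active predictors are independent.

Some cases remain open. For unknown MTP$_2$ designs with $p$ close to $s$, our upper and lower bounds do not match. We have not determined the sample size when $\log p$ grows faster than every power of $s$. It will also be of interest to learn whether a dependent Dirichlet process prior on monotone surfaces yields a posterior test attaining the Corollary.

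## Appendix A: Proofs of the inequalities and upper bounds

We use the following published results.

- **Total positivity** (Karlin and Rinott, 1980). If nonnegative measurable functions on a cube satisfy $g_1(u)g_2(u')\le g_3(u\vee u')g_4(u\wedge u')$, then $\int g_1\int g_2\le\int g_3\int g_4$. Under an MTP$_2$ density, the law of one coordinate given any others is stochastically nondecreasing in them.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A function $h$ on the uniform Boolean cube, with Fourier coefficients $\hat h(T)$, satisfies $\sum_T3^{-|T|}\hat h(T)^2\le\|h\|_{4/3}^2$.
- **Sampling** (Hoeffding, 1963, Theorem 4). The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.
- **Independent variables** (Boucheron, Lugosi and Massart, 2013). Nondecreasing functions have nonnegative covariance (Harris). The variance of a function is at most the sum of its expected one-coordinate conditional variances (Efron–Stein). If each of $m$ variables changes $\Phi$ by at most $b$, then $\log Ee^{\lambda(\Phi-E\Phi)}\le\lambda^2mb^2/8$ (bounded differences).

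Also, for bounded nondecreasing $\phi$ and independent uniform $v,v'$,
$$E|\phi(v)-\phi(v')|=E[\{\phi(v)-\phi(v')\}\operatorname{sign}(v-v')]=4\operatorname{cov}\{\phi(v),v\}.\tag{A.1}$$

**Proof of Lemma 1:** The upper bound is immediate. Apply the transformation (2.1) to $Y$, and let $G(u|x)$ be the conditional distribution function of the result. For each $u\in(0,1)$, $G(u|x)-u$ is a convex combination of $F(y|x)-F(y)$ and its left limit, with $y$ and the weights depending only on $u$. Jensen's inequality gives $E|G(u|X)-u|\le\Delta$.

Let $d(x)=\sup_y|F(y|x)-F(y)|$. Almost surely $\sup_u|G(u|X)-u|\ge d(X)$. Since $G(\cdot|X)$ is a distribution function on $[0,1]$, it follows that $\int_0^1|G(u|X)-u|\,du\ge d(X)^2/2$. Thus $\Delta\ge\{Ed(X)\}^2/2$, while $\Delta^*\le2Ed(X)$.

**Proof of Theorem 1:** Let $q$ now denote the density of $U_S$, and regard $f=f_y$ as a function of $u$. Let $Q_j(v|u_{<j})$ be the conditional quantile function of $U_j$ given the preceding coordinates. By total positivity we may take a Borel version that is nondecreasing in all arguments. The recursion $U_j=Q_j(V_j|U_{<j})$ makes $U_S$, and hence $f$, a nondecreasing function of $V$. This gives the first assertion and the second inequality.

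For the first inequality, define
$$B_1=\{u:Q_j(t|u_{<j})<u_j\le t\},\qquad B_2=\{u:t<u_j\le Q_j(t|u_{<j})\}.$$
Almost surely,
$$1(U_j>t)-1(V_j>t)=1_{B_2}(U_S)-1_{B_1}(U_S).$$
Both $U_j$ and $V_j$ are uniform, so $\Pr(B_1)=\Pr(B_2)$.

Take $u\in B_1$ and $u'\in B_2$. Then $u_j\le t<u_j'$, so the $j$th coordinates of $u\wedge u'$ and $u\vee u'$ are $u_j$ and $u_j'$. Monotonicity of $Q_j$ gives $u\wedge u'\in B_1$ and $u\vee u'\in B_2$. The four functions
$$g_1=qf1_{B_1},\quad g_2=q1_{B_2},\quad g_3=qf1_{B_2},\quad g_4=q1_{B_1}$$
therefore satisfy the hypothesis above, and
$$E(f1_{B_1})\Pr(B_2)\le E(f1_{B_2})\Pr(B_1).$$
Hence $E(f1_{B_1})\le E(f1_{B_2})$, trivially so if the common probability is zero. This is the required inequality.

**Proof of Lemma 2:** First let $f=1_A$ for an increasing set $A$. Given the other coordinates, its section in direction $j$ is $1(v>t)$, up to one point. With $\tau_j=\min(t,1-t)$, direct integration gives
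$$J_j(1_A)=E\sum_{k=1}^K\min(\tau_j,2^{-k})\ge0.\tag{A.2}$$
Put $J=\sum_jJ_j(1_A)$. We claim that
$$\max_jJ_j(1_A)\le4\cdot2^{-K}\quad\text{implies}\quad J\ge cK\operatorname{var}(1_A).\tag{A.3}$$

Let $g$ be the conditional expectation of $1_A$ given the first $K$ binary digits of every coordinate. Only one dyadic cell of length $2^{-K}$ is cut by the threshold $t$. The expected conditional variance due to the remaining digits of $V_j$ is therefore at most $E\min(\tau_j,2^{-K})\le J_j(1_A)/K$. By Efron–Stein, $E(1_A-g)^2\le J/K$.

For $e=(j,k)$ with $k\le K$, let $D_eg$ be half the difference between $g$ and its value after flipping digit $k$ of $V_j$. The flip changes $1_A$ with probability at most $2E\min(\tau_j,2^{-k})$. Hence
$$\sum_e\|D_eg\|_1\le J,\qquad\|D_eg\|_1\le4\cdot2^{-K},\qquad|D_eg|\le1.$$
The Fourier expansion of $D_eg$ consists of the terms of $g$ containing $e$. Splitting at degree $K/4$ and applying hypercontractivity,
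$$\operatorname{var}(g)\le3^{K/4}\sum_e\|D_eg\|_1^{3/2}+\frac4K\sum_e\|D_eg\|_2^2\le\Big\{2\Big(\frac34\Big)^{K/4}+\frac4K\Big\}J\le\frac{CJ}K.$$
This proves (A.3).

For general $f$, put $A_t=\{f>t\}$ and $\alpha_t=\Pr(A_t)$. Then
$$J_j(f)=\int_0^1J_j(1_{A_t})\,dt,\qquad D=\int_0^12\alpha_t(1-\alpha_t)\,dt.$$
The sets are nested, and $\|\psi_K\|_2^2\le2\sum_{k\ge1}(2k-1)2^{-k}=6$. Thus
$$|J_j(1_{A_t})-J_j(1_{A_{t'}})|\le(6|\alpha_t-\alpha_{t'}|)^{1/2}.\tag{A.4}$$
Partition $[0,1]$ into at most $4^K$ intervals on each of which $\alpha_t$ varies by at most $4^{-K}$. Call an interval long if its length is at least $4^{-K}D$. The other intervals have total length at most $D$, so the long intervals contribute at least $D/2$ to the integral defining $D$.

Suppose $J_j(1_{A_t})>4\cdot2^{-K}$ for some $j$ and some $t$ in a long interval. By (A.4), $J_j(1_{A_{t'}})\ge2^{-K}$ throughout that interval, so $J_j(f)\ge8^{-K}D$. Otherwise (A.3) applies throughout the long intervals, and integration gives $\sum_jJ_j(f)\ge cKD$.

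**Proof of Theorem 2:** Write $f=f_y$ and $\gamma_j(t)=\operatorname{cov}\{f,1(V_j>t)\}$. For any smooth, nondecreasing, integrable $\phi$ on $(0,1)$, Theorem 1 gives
$$\operatorname{cov}\{f,\phi(U_j)\}\ge\int_0^1\gamma_j(t)\phi'(t)\,dt=\operatorname{cov}\{f,\phi(V_j)\}.\tag{A.5}$$

(a) Order $B$ first, so that $V_B$ and $U_B$ determine each other. Let $f^{j}$ be the value of $f$ after redrawing $V_j$. Conditional Efron–Stein, the bound $|f-f^j|\le1$, (A.1) and (A.5) give
$$E\operatorname{var}(f|X_B)\le\frac12\sum_{j\in S\setminus B}E|f-f^j|=2\sum_{j\in S\setminus B}\operatorname{cov}(f,V_j)\le2\sum_{j\in S\setminus B}\operatorname{cov}(f,U_j).$$
Integrate against $6\,dF(y)$ and use $\int1(Y>y)\,dF(y)=F(Y)$.

(b) Order $j$ last. Redrawing $V_j$ then redraws $X_j$ given the other active predictors, and $E|f-f^j|\le4\operatorname{cov}(f,U_j)$. The mean absolute difference of two conditionally independent copies of $f$ given a $\sigma$-field $\mathcal G$ is $2\int_0^1E\operatorname{var}\{1(f>t)|\mathcal G\}\,dt$. It can only decrease when the inactive predictors are added to $\mathcal G$, which proves (b).

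(c) Since $E(f|V_j)$ is nondecreasing, $\gamma_j$ is concave and vanishes at $0$ and $1$. Hence $\int_{b/2}^b\gamma_j(t)t^{-1}dt\ge\gamma_j(b)/2$, and similarly near $1$. Also
$$J_j(f)=\sum_{k=1}^K\{\gamma_j(2^{-k})+\gamma_j(1-2^{-k})\}.$$
Suppose $\phi'(t)\ge1/\{2\min(t,1-t)\}$ on $[2^{-K-1},1-2^{-K-1}]$. Then (A.5) yields
$$\operatorname{cov}\{f,\phi(U_j)\}\ge J_j(f)/4.\tag{A.6}$$
Take $K=\lceil\log_2(2s)/12\rceil$. By Lemma 2, the covariances in (A.6) satisfy the two alternatives displayed in (3.4). In either case their maximum is at least $c\Delta(y)\log(2s)/s$. The choice $\phi=\operatorname{logit}$ completes the proof.

**Proof of Lemma 3:** The scores (3.1) are increasing and sum to zero. For a uniform rank $R$, Jensen's inequality and the moments of the logistic distribution give
$$Ea(R)^2\le\frac{\pi^2}3,\qquad Ee^{\lambda a(R)}\le\frac{\pi\lambda}{\sin\pi\lambda}\le e^{2\lambda^2}\quad(|\lambda|\le1/2).\tag{A.7}$$

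(a) After sorting by response, the columns of ranks in $B$ are independent uniform permutations. With $W(k)=\sum_{j\in B}W_j(k)$, the sequence $W(k)/(n-k)$, $k<n$, is a martingale. Doob's inequality, Hoeffding's comparison and (A.7) give
$$\Pr\Big\{\max_{k\le n/2}W(k)>z\sqrt{nb}\Big\}\le\exp(-\lambda z\sqrt{nb}/2+nb\lambda^2),\qquad0\le\lambda\le1/2.$$
Take $\lambda=\min(z,\sqrt{nb})/(4\sqrt{nb})$. For $k>n/2$, reverse the order and negate the scores.

(b) Condition on subjects $2,\ldots,n$. Then
$$\sum_{j\in B}T_j(y)=1(Y_1>y)\sum_{j\in B}a(R_{1j})+\sum_{j\in B}h_j(R_{1j}),$$
where $h_j(r)$ is the contribution of the other subjects when subject 1 has rank $r$. Raising $r$ by one lowers exactly one other rank, from $r+1$ to $r$. Therefore $|h_j(r)-h_j(r')|\le|a(r)-a(r')|$.

The ranks $R_{1j}$, $j\in B$, are independent both conditionally and unconditionally. The first term thus has second moment at most $b\pi^2/3$, and the second has expected conditional variance at most $b\pi^2/3$. Efron–Stein bounds the total variance by $4nb\pi^2/3<14nb$.

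(c) Given subject 1, $R_{1j}-1$ is binomial with parameters $n-1$ and $U_{1j}$. Hence $\mu_j=\operatorname{cov}\{f_y,\phi_n(U_j)\}$, where $\phi_n(t)=Ea\{1+\operatorname{Bin}(n-1,t)\}$. The identity $\sum_{l\le r}1/l=\int_0^1(1-x^r)/(1-x)\,dx$ gives
$$\phi_n'(t)=\frac{1-(1-t)^{n-1}}t+\frac{1-t^{n-1}}{1-t}.$$
For the preceding choice of $K$, the condition $n\ge C\sqrt s$ ensures $n-1\ge2^{K+1}$. Thus (A.6) applies to $\phi_n$, and Lemma 2 gives (3.4).

**Proof of Theorem 3:** We first note that
$$N(s,p)\ge c\sqrt s\log(2p).\tag{A.8}$$
For $p\ge s^3$, use $L\ge\log(2p)/6$. Otherwise use $L\ge1/(2s)$ and $\log(2p)\le3\log(2s)$. In both parts of the theorem we may therefore assume $n\ge\max(z_p^2,C\sqrt s)$. Lemma 3(a) and a union bound show that the maximum test has size at most $0.05$. Under an alternative, fix $y$ with $\Delta(y)\ge\epsilon/2$.

(a) By (3.4), some $j$ has $\sqrt n\mu_j\ge c\sqrt n\,\epsilon\log(2s)/s\ge z_p+12$. Since $Z_j\ge T_j(y)/\sqrt n$, Lemma 3(b) and Chebyshev's inequality give power at least $1-14/144>0.9$.

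(b) Under the first alternative in (3.4), the same argument and (A.8) show that the maximum test has the required power. It remains to bound the sizes of (3.2) and (3.3), and their power when $\sum_{j\in S}\mu_j\ge c\epsilon\log(2s)$. Inactive predictors have $\mu_j=0$.

Suppose $p<s^2$. The size of (3.2) is at most $2e^{-4}<0.05$. Its statistic is at least $(np)^{-1/2}\sum_jT_j(y)$, which has variance at most 14. Since $L\ge p/(2s^2)$, this sum has mean at least 20 for large $C$. Chebyshev's inequality gives the power.

Suppose $p\ge s^2$, and put $t=4\sqrt L\le\sqrt n$. For an inactive predictor, Lemma 3(a) gives
$$E(Z_j-t)_+^2\le4\int_0^\infty ue^{-(t+u)t/16}\,du=\frac{64e^{-L}}L\le\frac{100s^2}p.$$
Hence $m_0\le10$, and by independence the size of (3.3) is at most $0.04$. Under the alternative, the inactive predictors contribute at least $pm_0-60s$ with probability at least $0.96$. By Lemma 3(b), the active predictors contribute at least
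$$\sqrt n\sum_{j\in S}\mu_j-17\sqrt s-st$$
with probability at least $0.95$. This exceeds $110s$ when $n\ge CN(s,p)/\epsilon^2$, because $L\ge\log2$.

**Proof of Theorem 5:** Wilcoxon scores are centered and lie in $[-1,1]$, so the proof of Lemma 3(a) applies to them. With probability at least $0.95$, no predictor whose ranked values are independent of $Y$ is selected. In (b) this covers every inactive $j$, because its transformed value is independent of the other predictors and $Y$ jointly.

For these scores $ET_j(y)=2n\operatorname{cov}(f_y,U_j)$. If $\Delta_j\ge\delta$, then $j\in S$, and some $y$ has $ET_j(y)\ge n\delta/4$. In (a) this follows from Theorem 2(b). In (b) it follows from (A.1), applied conditionally on the other predictors. Changing one subject changes $T_j(y)$ by at most 4, so
$$\Pr\{T_j(y)\le n\delta/8\}\le\exp(-n\delta^2/512).$$
A union bound proves (a) and (b).

For necessity, take uniform $X$ and $Y\in\{-1,1\}$ with $E(Y|X)=2\delta\operatorname{sign}(X_j-1/2)$, so that $\Delta_j=\delta$. Each of these $p$ laws has Kullback–Leibler divergence at most $4\delta^2$ from the law with $Y$ an independent fair sign. Fano's inequality gives $4n\delta^2\ge0.9\log p-0.33\ge0.4\log p$.

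## Appendix B: Proofs of the lower bounds

Let $\Lambda$ be a random density with respect to a null law $P_0$, let $\Lambda'$ be an independent copy, and write $\langle\Lambda,\Lambda'\rangle=\int\Lambda\Lambda'\,dP_0$. The mixture of $n$-fold products has chi-squared divergence $E\langle\Lambda,\Lambda'\rangle^n-1$ from $P_0^n$. If
$$E\exp\{n(\langle\Lambda,\Lambda'\rangle-1)\}\le e^{0.3},\tag{B.1}$$
the total variation distance is at most $0.3$. A test of size $0.1$ then has average power at most $0.4$. It cannot have power $0.9$ on a set of alternatives having prior probability at least $0.9$.

The first two constructions use random monotone formulas, an idea found in Talagrand (1996), Blum et al. (1998) and Rubinfeld and Servedio (2009). Arrange $wk$ independent uniform predictors in $w$ rows of length $k$, with $w\le k$. A *term* is a product of $w$ indicators $1(x_j>1/2)$, one chosen uniformly from each row. Each term has integral $2^{-w}$. At a fixed $x$, its expectation over this choice is $2^{-w}\bar h(x)$, where
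$$\bar h(x)=\prod_{i=1}^w\{1+z_i(x)\}$$
and $z_i$ is the average of $\operatorname{sign}(x_j-1/2)$ in row $i$. Under uniform $X$, $\bar h$ has mean 1 and variance $(1+1/k)^w-1\le2w/k$.

**Proof of Theorem 4:** Put $w=\lceil(8\kappa+4)\log_2(2s)\rceil$ and $k=\lfloor s/w\rfloor$. First suppose $s\ge s_0(\kappa)$, so that $w$ is large and $w/k$ is small.

*The prior.* Form $wk$ disjoint groups of $q=\lfloor p/(wk)\rfloor$ predictors, arranged in $w$ rows of $k$ groups. Choose $S$ by taking one predictor uniformly from each group. Let $M\le s^\kappa$ be a power of two and let $0<\theta\le1/(2M)$. Given $S$, draw $2^w$ independent terms and divide them into $M$ equal batches. Let $h_l$ be the sum of batch $l$, and put $g_l=\min(h_l,1)$ and $\alpha_l=\int g_l$.

Put $y_l=l/(M+1)$ for $0\le l\le M+1$. Let $b_l$ be piecewise linear on this grid, equal to $\min(y_l,1-y_l)$ at $y_l$ and zero at the other grid points. Define
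$$F(y|x)=y-\theta\sum_{l=1}^M\{g_l(x)-\alpha_l\}b_l(y),\qquad0\le y\le1.$$
At most two of the $b_l'$ are nonzero at any point, and $|b_l'|\le M$. Thus $\Lambda=\partial F/\partial y$ satisfies $|\Lambda-1|\le2\theta M\le1$. With uniform $X$, this is a law in $\mathcal I(s,p)$. Let $P_0$ be uniform on $[0,1]^{p+1}$.

*Separation.* Let $G$ be the maximum of the $g_l$ with $y_l\in[1/4,3/4]$. It involves $\beta2^w$ terms, where $1/2\le\beta\le1$. Its integral $\alpha$ has prior mean
$$\int\{1-(1-2^{-w}\bar h)^{\beta2^w}\}\,dx,$$
which differs from $1-e^{-\beta}$ by a quantity tending to zero as $w\to\infty$ and $w/k\to0$. Its prior variance is at most $2^{-w}$ by Efron–Stein. For large $s_0(\kappa)$, we therefore have $\alpha(1-\alpha)\ge1/5$ with prior probability at least $0.9$.

On that event, $M=1$ gives $\Delta\ge\theta\alpha(1-\alpha)\ge\theta/5$. For general $M$, the event $G(X)\ne G(X')$ forces $\sup_y|F(y|X)-F(y|X')|\ge\theta/4$. Hence $\Delta^*\ge\theta/10$.

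*The second moment.* Condition on $S$ and $S'$, and let bars denote averages over the terms. Since $|\sum_lb_l'|\le1$, and the covariance below is nonnegative by Harris's inequality,
$$\langle\bar\Lambda_S,\bar\Lambda_{S'}\rangle-1\le\theta^2\operatorname{cov}(\bar g_S,\bar g_{S'}).$$
The function $h_l-g_l=(h_l-1)_+$ is nondecreasing, and so is its average $\bar h_S/M-\bar g_S$. Let $r_i$ be the overlap of $S$ and $S'$ in row $i$, and let $r=\sum_ir_i\le k^2$. Applying Harris's inequality twice more,
$$\operatorname{cov}(\bar g_S,\bar g_{S'})\le\frac{\operatorname{cov}(\bar h_S,\bar h_{S'})}{M^2}=\frac{\prod_i(1+r_i/k^2)-1}{M^2}\le\frac{2r}{M^2k^2}.$$

Replacing one term changes $g_l-\alpha_l$ by at most $3\cdot2^{-w}$ in $L_1$, and $\int|b_l'|\le1$. It therefore changes $\langle\Lambda-1,\Lambda'-1\rangle$ by at most $6\theta^2M2^{-w}$. There are $2^{w+1}$ terms in all. By bounded differences, the left side of (B.1) is at most
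$$\exp(9n^2\theta^4M^22^{-w})\;E\exp\{2n\theta^2r/(M^2k^2)\}.\tag{B.2}$$

Suppose now that
$$n\le M^2k^2L/(20\theta^2).\tag{B.3}$$
The first exponent in (B.2) is at most $M^6s^4L^22^{-w}/40\le0.1$, because $L\le2s^\kappa$. The overlap $r$ is binomial with mean $wk/q\le2s^2/p$. The second factor is consequently at most
$$\exp\{(2s^2/p)(e^{L/10}-1)\}\le e^{0.2}.$$
Thus (B.1) holds.

For the bound on $n(\mathcal I(s,p),\epsilon)$, take $M=1$ and $\theta=5\epsilon$. For the bound on $n^*(\mathcal I(s,p),\epsilon)$, let $M$ be the largest power of two not exceeding $1/(20\epsilon)$, and take $\theta=1/(2M)$. Since $k\ge c_\kappa s/\log(2s)$, (B.3) gives the two stated orders.

Finally, if $s<s_0(\kappa)$, then $N(s,p)$ is bounded in terms of $\kappa$. The single alternative with $M=1$, $g_1=1(x_1>1/2)$ and $\theta=5\epsilon$ has $\langle\Lambda,\Lambda\rangle=1+\theta^2/4$, so $n\ge c/\epsilon^2$ is necessary. This proves both claims, since $\epsilon\ge s_0^{-\kappa}$ in the second.

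**Proof of Theorem 6(a):** Put $\eta=\delta/20$ and $w=\lfloor(\eta^2s/64)^{1/3}\rfloor$. By reducing $c$, we may assume that $w$ exceeds a large absolute constant. Let $k=\lfloor s/w\rfloor$ and $m=2^w$. Let $g$ be the maximum of $m$ independent terms, so that $\bar g=1-(1-\bar h/m)^m$. Put
$$\alpha_0=1-(1-1/m)^m\in[1-e^{-1},3/4],\qquad A=\{x:|\bar h(x)-1|\le\eta\}.$$
If $|\sum_iz_i|\le\eta/4$ and every $z_i^2\le\eta/(4w)$, then $|\log\bar h|\le\eta/2$ and $x\in A$. Hoeffding's inequality therefore bounds the volume of the complement:
$$|A^c|\le2(w+1)\exp\{-\eta^2k/(32w)\}\le2(w+1)e^{-w}\le Cm^{-1/2}.$$

Define $u=1$ outside $A$, and on $A$ define
$$u=\alpha_0\frac g{\bar g}+(1-\alpha_0)\frac{1-g}{1-\bar g}.$$
On $A$ we have $|\bar g-\alpha_0|\le\eta$, so $|u-1|\le\delta/4$ everywhere. Let $X$ have density $u/I$, where $I=\int u$, and let $Y=g(X)$. This density lies between $1-\delta$ and $1+\delta$.

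Replacing one term changes $g$ only on a set of volume at most $2/m$. Thus $I$ and $\int ug$ have prior variances at most $C/m$. Their means are 1 and $\alpha_0+O(|A^c|)$, respectively. It follows that $\pi=\Pr(Y=1)$ tends to $1-e^{-1}$ in prior probability as $w\to\infty$. For large $w$, $\Delta=2\pi(1-\pi)\ge0.4$ with prior probability at least $0.9$.

Under $P_0$, let $X$ be uniform and let $Y$ be an independent Bernoulli($\alpha_0$) variable. Then
$$I\Lambda(x,y)=u(x)\,1\{g(x)=y\}/P_0(Y=y).$$
This is bounded by 5, and its prior mean equals 1 for $x\in A$. Since $E|I-1|\le Cm^{-1/2}$, we obtain $\|\bar\Lambda-1\|_2^2\le C(|A^c|+1/m)$. Each of the $2m$ terms changes $\langle\Lambda,\Lambda'\rangle$ by at most $C/m$. The left side of (B.1) is therefore at most
$$\exp(Cnm^{-1/2}+Cn^2/m).$$
Hence (B.1) holds for $n\le c2^{w/2}$, which proves the claim.

**Proof of Theorem 6(b):** Put $d=s-1$ and $\eta=1/(16d)$. Write the predictors as $(x,z)\in\{-1,1\}^d\times\{-1,1\}$, and let $Y\in\{-1,1\}$. Define
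$$\nu(x)\propto\exp\Big\{\Big(\sum_jx_j\Big)^2\Big/(4d)\Big\},\qquad m(x)=2\eta\sum_jx_j.$$
Then $\max_x\nu(x)\le2^{-d}e^{d/4}\le e^{-0.44d}$. For independent fair signs $\omega(x)$, put $m_\omega=m+\eta\omega$ and
$$P_\omega(x,z,y)=\tfrac14\nu(x)\{1+zm_\omega(x)\}\{1+ym_\omega(x)\}.$$
Raising one $x_j$ increases $m_\omega$ by an amount in $[2\eta,6\eta]$, and $|m_\omega|\le3/16$. Thus (A1) holds with $z$ inactive.

Each mixed second difference of $\log\nu$ equals $2/d$, while changing one $x_j$ changes $\log(1+zm_\omega)$ by less than $1/(2d)$. The log odds of $z$ are increasing in $x$. All mixed second differences of the log design density are therefore nonnegative, so the design is MTP$_2$.

Averaging over $\omega$ gives
$$P_*(x,z,y)=\tfrac14\nu(x)(1+zm)\Big\{1+y\Big(m+\frac{\eta^2z}{1+zm}\Big)\Big\}.$$
Its design is MTP$_2$ by the same argument. Its conditional mean of $Y$ has derivative at least $1/2$ in $m$, and rises by at least $2\eta^2$ when $z$ is raised. Thus (A1) holds with all $s$ predictors active. Under all these laws, the conditional log odds of each predictor given the others lie in $[-2,2]$. Every active predictor consequently has $\Delta_j\ge c\eta^2\ge c_0/s^2$.

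The marginal law of $x$ is always $\nu$. Given $n$ distinct sampled values of $x$, the mixture of the $P_\omega^n$ agrees with $P_*^n$, because the corresponding signs are independent. Their total variation distance is at most the probability of a repeated value, which is at most $n^2e^{-0.44d}/2$. A rule that classifies $z$ correctly with probability $0.9$ under all these laws requires this distance to be at least $0.8$. Hence $n\ge e^{d/5}$.
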